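\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Exact backward errors for multiple eigenvalues and eigenpairs in nonlinear eigenvalue problems with rank constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

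\begin{document}
\maketitle

\begin{abstract}
For a matrix-valued function in split form, Gnazzo and Robol found a formula for the backward error of a set of eigenpairs, valid when all constraints on the perturbation are linear. If the eigenvectors are missing, or if some coefficients must keep a low rank, they obtained only bounds. We extend their formula to both situations, with any linear structure imposed in addition. The extra term is the maximum of a concave function of singular values. We prove that it is exact whenever an explicit ratio $\epsilon$, computed from the data, is at most $3/8$, and that no larger constant has this property. In the same range the optimal perturbation is unique, and a closed formula gives the backward error with relative error at most $\epsilon$. We also solve two cases with no restriction on the residuals, and show that the general problem is NP-hard.
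\end{abstract}

\textbf{MSC Class}: 65H17, 65F15, 15A18.

\section{Introduction}

Let
\[
F(\lambda)=f_1(\lambda)F_1+\dots+f_k(\lambda)F_k,\qquad F_j\in\C^{n\times n},
\]
be a matrix-valued function in \emph{split form}, with scalar functions $f_j$. Its \emph{eigenpairs} are the pairs $(\lambda,v)$ with $v\neq0$ and $F(\lambda)v=0$. Polynomial, rational and delay eigenvalue problems have this form, and their coefficients are often sparse, symmetric or of low rank \cite{NLEVP,GT}. We identify the function with the block row $F=[F_1,\dots,F_k]$, and write $\|\cdot\|$ for the Frobenius norm.

The \emph{backward error} $\eta$ of approximate eigenpairs $(\hat\lambda_i,\hat v_i)$, $1\le i\le p$, is the least norm of a perturbation $\delta F$ that makes all of them exact at the same time. Let $G\in\C^{p\times k}$ have entries $f_j(\hat\lambda_i)$, let $X\in\C^{kn\times p}$ have columns $G^Te_i\otimes\hat v_i$, and let $R=FX$ be the matrix of residuals. Extending work on linear problems \cite{Sun,Tis}, Gnazzo and Robol \cite[Theorem 2.3]{GR} proved that
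\begin{equation}\label{eq:GR}
\eta=\|RX^\dagger\|,
\end{equation}
and gave the analogous formula for perturbations in a linear subspace \cite[Theorem 3.2]{GR}.

These formulas need constraints that are linear in $\delta F$, and two of the situations studied in \cite{GR} are not of this kind. In the first, only the eigenvalues are given. If $\hat\sigma_i$ is the smallest singular value of $F(\hat\lambda_i)$ and $X$ is built from the corresponding right singular vectors, then \cite[Theorem 2.6]{GR} states that
\begin{equation}\label{eq:GRbounds}
\max_i\frac{\hat\sigma_i}{\|G^Te_i\|}\le\eta\le\sqrt p\,\|X^\dagger\|_2\max_i\hat\sigma_i .
\end{equation}
For $X$ of full column rank the two sides differ by a factor of at least $\sqrt p$, and both can be arbitrarily far from $\eta$ (Section~\ref{sec:examples}). In the second situation, some coefficients must keep their rank. Here \cite[Section 3.3]{GR} approximates an upper bound by Riemannian optimization, with no guarantee of optimality.

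Other results on several prescribed eigenvalues use the spectral norm. They include a singular value characterization for constant perturbations, under assumptions on the optimizer \cite{KKM}, and bounds for matrix polynomials with all coefficients perturbed \cite{KM,KLPK}. Related nearness problems in the Frobenius norm are usually treated by local methods; see \cite{GGPS} and the survey \cite{NP}.

Both situations above impose rank constraints, and we approach them by duality. The dual problem that we use adapts the convex envelope relaxation of \cite{LO,ACO,GRG,OCB} to several coupled constraints. That relaxation is known to be exact if a singular value gap is observed at its solution \cite[Proposition 3]{GRG}. The question is when such a gap must occur. Cifuentes \cite{Cif} pointed out the lack of guarantees for this relaxation in structured problems. For one rank deficiency constraint he proved that a different, lifted semidefinite program is exact for sufficiently small noise; his theorem has a weaker regularity assumption than ours, but states no radius. Quantitative results for quadratic varieties, near a given exact solution, are in \cite{CAPT}. From there we take the idea of bounding a multiplier through the smallest singular value of the linearized constraints.

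We obtain the following results.
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, extends \eqref{eq:GR} and its structured version to any combination of eigenpairs, eigenvalues without eigenvectors, linear structures and low-rank coefficients. It gives the exact backward error under an a priori condition $\epsilon\le3/8$. The constant is independent of all dimensions and is optimal.
\item For eigenvalues alone, this replaces \eqref{eq:GRbounds} by an equality, and by explicit bounds $(1\pm\epsilon)\eta_1$ that need the same singular value decompositions and one $p\times p$ matrix (Corollary~\ref{cor:eig}).
\item For unstructured perturbations and arbitrary residuals, we give a closed formula for one rank constraint (Theorem~\ref{thm:one}), and an exact polynomial-time test for any fixed number of eigenvalues (Theorem~\ref{thm:fixedp}). In general some restriction is needed, because the problem is NP-hard (Theorem~\ref{thm:hard}).
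\end{enumerate}

Section~\ref{sec:main} proves the general formula and applies it to eigenvalues. Section~\ref{sec:structured} deals with symmetric and low-rank coefficients. Section~\ref{sec:examples} compares the results with \eqref{eq:GR} and \eqref{eq:GRbounds} on two pencils.

\section{Backward errors under rank constraints}\label{sec:main}

All spaces of matrices, and of tuples of matrices, are regarded as real spaces with inner product $\langle A,B\rangle=\operatorname{Re}\tr(A^*B)$, summed over the components. Singular values are in decreasing order.

\subsection{Backward errors for given eigenpairs and ranks}

\begin{definition}\label{def:eta}
Fix a real-linear subspace $\cS\subseteq\C^{n\times kn}$, a possibly empty set of approximate eigenpairs, a matrix $c\in\C^{m\times k}$, and integers $1\le r_l<n$ for $1\le l\le m$. The \emph{backward error} is
\[
\eta:=\min\Big\{\|\delta F\| : \delta F\in\cS,\ (F+\delta F)X=0,\ \rank\sum_{j=1}^kc_{lj}(F_j+\delta F_j)\le r_l\ \text{for all } l\Big\},
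\]
with $\eta=\infty$ if the set is empty.
\end{definition}

The choice $c_{lj}=f_j(\hat\lambda)$, $r_l=n-1$ prescribes the eigenvalue $\hat\lambda$ without an eigenvector. A row of $c$ equal to $e_j^T$ bounds the rank of the $j$-th coefficient. The case $m=0$ is that of \cite[Theorems 2.3 and 3.2]{GR}.

We assume that the linear conditions $\delta F\in\cS$, $(F+\delta F)X=0$ are consistent, as they are when $F\in\cS$. Let $\delta F^0$ be their minimum norm solution. Its norm $\eta_0$ is the quantity computed in \cite{GR}. A single rank constraint can be added to \eqref{eq:GR} by an orthogonal splitting in the spirit of \cite{GHS}.

\begin{theorem}\label{thm:one}
Let $\cS=\C^{n\times kn}$ and $m=1$. Let the columns of $Q$ be an orthonormal basis of the range of $(I-XX^\dagger)(c^T\otimes I_n)$. Then
\[
\eta^2=\|RX^\dagger\|^2+\sum_{i>r_1}\sigma_i(FQ)^2 .
\]
\end{theorem}

\begin{proof}
Put $\tilde F=F+\delta F$. If $\tilde FX=0$, then $\sum_jc_{1j}\tilde F_j=\tilde F(I-XX^\dagger)(c^T\otimes I_n)$ has the same range as $\tilde FQ$. Split $\C^{kn}$ orthogonally into the range of $X$, the range of $Q$, and the rest. The map $\tilde F$ must vanish on the first part, must have rank at most $r_1$ on the second, and is free on the third. These conditions are independent. By the Eckart--Young theorem their least squared costs are $\|FXX^\dagger\|^2$, $\sum_{i>r_1}\sigma_i(FQ)^2$ and $0$.
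\end{proof}

\subsection{An exact formula for several rank constraints}

The solutions of the linear conditions are $\delta F^0+\Delta$, with $\Delta$ in $\cH:=\{\Delta\in\cS:\Delta X=0\}$, and $\delta F^0$ is orthogonal to $\cH$. Define an $m$-tuple $C$ and a linear map $\cB$ on $\cH$ by
\[
C_l:=\sum_jc_{lj}(F_j+\delta F_j^0),\qquad(\cB\Delta)_l:=\sum_jc_{lj}\Delta_j .
\]
We regard $C$ and $\cB\Delta$ as elements of $\cE=\cE_1\times\dots\times\cE_m$. Each $\cE_l$ may be the space of complex, real, Hermitian or real symmetric $n\times n$ matrices, provided that it contains $C_l$ and every $(\cB\Delta)_l$. With $\cM:=\{M\in\cE:\rank M_l\le r_l\text{ for all }l\}$, we have
\begin{equation}\label{eq:split}
\eta^2=\eta_0^2+\xi^2,\qquad\xi:=\min\{\|\Delta\|:\Delta\in\cH,\ C+\cB\Delta\in\cM\}.
\end{equation}
Rescaling the rows of $c$ does not change $\eta$. From now on we scale them so that $\|\cB\Delta\|\le\|\Delta\|$ on $\cH$; it is enough that $\|c\|_2\le1$. Then $\cJ:=I-\cB\cB^*$ satisfies $0\preceq\cJ\preceq I$. For $Z\in\cE$ we set
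\begin{equation}\label{eq:phi}
\phi(Z):=\sum_{l=1}^m\sum_{i>r_l}\sigma_i\big((C+\cJ Z)_l\big)^2-\langle Z,\cJ Z\rangle .
\end{equation}
The double sum equals $\dist(C+\cJ Z,\cM)^2$.

We call $\Delta$ \emph{feasible} if $C+\cB\Delta\in\cM$. We call $Z\in\cE$ \emph{normal} at $M$ if $M_l^*Z_l=0$ and $Z_lM_l^*=0$ for all $l$. A \emph{multiplier} of a feasible $\Delta$ is a $Z$ that is normal at $C+\cB\Delta$ and satisfies $\Delta=-\cB^*Z$. The next lemma collects the basic duality facts, in the form that we need; compare \cite{GRG}.

\begin{lemma}\label{lem:dual}
The function $\phi$ is concave and attains its maximum $\phi_*\ge0$. Moreover:
\begin{enumerate}
\item[(a)] If $\bar M=C+\cB\Delta$ is a convex combination $\sum_i\pi_iM^{(i)}$ of points of $\cM$, then $\phi_*\le\|\Delta\|^2+\sum_i\pi_i\|M^{(i)}-\bar M\|^2$. In particular, $\phi_*\le\xi^2$.
\item[(b)] If a feasible $\Delta$ has a multiplier $Z$ with $\|Z_l\|_2\le\sigma_{r_l}((C+\cB\Delta)_l)$ for all $l$, then $\xi^2=\|\Delta\|^2=\phi(Z)=\phi_*$.
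\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:min}
\phi(Z)=\min_{M\in\cM}\big\{\|C+\cJ Z-M\|^2-\langle Z,\cJ Z\rangle\big\}.
\end{equation}
Each function in braces is concave, because $\cJ^2\preceq\cJ$. The value $\phi(Z)$ depends only on $\cJ Z$. Since $r_l\ge1$, it is at most $(1-1/n)\|C+\cJ Z\|^2-\|\cJ Z\|^2$, which tends to $-\infty$ as $\|\cJ Z\|\to\infty$. So the maximum is attained, and $\phi_*\ge\phi(0)\ge0$.

For any $\Delta$ and $Z$ put $W=\Delta+\cB^*Z$, so that $\cJ Z-\cB\Delta=Z-\cB W$. Expanding the squares gives
\begin{equation}\label{eq:id}
\|\Delta\|^2=\|\cJ Z-\cB\Delta\|^2-\langle Z,\cJ Z\rangle+\big(\|W\|^2-\|\cB W\|^2\big),
\end{equation}
and the last bracket is nonnegative. In case (a),
\[
\dist(C+\cJ Z,\cM)^2\le\sum_i\pi_i\|C+\cJ Z-M^{(i)}\|^2=\|\cJ Z-\cB\Delta\|^2+\sum_i\pi_i\|M^{(i)}-\bar M\|^2,
\]
and \eqref{eq:id} yields the claim.

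In case (b), $C+\cJ Z=M+Z$ with $M=C+\cB\Delta$. The hypotheses say that $M_l$ is a truncated singular value decomposition of $M_l+Z_l$. Hence $\phi(Z)=\|Z\|^2-\langle Z,\cJ Z\rangle=\|\Delta\|^2\ge\xi^2\ge\phi_*$.
\end{proof}

We now define the quantities that enter the a priori condition. By singular value decompositions, or spectral decompositions if $\cE_l$ is Hermitian or symmetric, we choose orthonormal bases in which
\[
C_l=\begin{bmatrix}\Sigma_l&0\\0&E_l\end{bmatrix},
\]
where the $r_l\times r_l$ block $\Sigma_l$ carries the largest singular values. The blocks of any $D\in\cE$ in these bases are written $D_l^{11},D_l^{12},D_l^{21},D_l^{22}$. Let $\cN\subseteq\cE$ consist of the tuples supported on the $(2,2)$ blocks, let $\cP$ be the orthogonal projector onto $\cN$, and let $E=\cP C$. Put
\[
\omega:=\min_l\sigma_{r_l}(C_l),\qquad\gamma:=\min\{\|\cB^*Z\|:Z\in\cN,\ \|Z\|=1\}\le1 .
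\]
For the rest of this subsection we assume $\gamma\omega>0$. Then $\cP\cB$ maps $\cH$ onto $\cN$, and its pseudoinverse has norm $1/\gamma$. We define
\begin{equation}\label{eq:eps}
\xi_1:=\|(\cP\cB)^\dagger E\|,\qquad\epsilon:=\frac{\xi_1}{\gamma\omega},\qquad\rho:=\frac{3\gamma\omega}{6+2\gamma^2}.
\end{equation}
Note that $\frac38\gamma\omega\le\rho\le\frac38\omega$. The number $\xi_1$ is the minimum in \eqref{eq:split} after the rank constraints have been linearized. Estimates of this type are called Sampson errors in computer vision \cite{RTL}.

\begin{lemma}\label{lem:schur}
Let $D\in\cE$ satisfy $t:=\|D-\cP D\|<\omega$, and put
\[
a=\max_l\|D_l^{11}\|_2,\quad b^2=\sum_l\big(\|D_l^{12}\|^2+\|D_l^{21}\|^2\big),\quad s=\omega-a,\quad h=\sqrt{\omega^2-t^2}.
\]
Then $H_l:=\Sigma_l+D_l^{11}$ satisfies $\sigma_{\min}(H_l)\ge s>0$. Let $\Psi(D)\in\cN$ have blocks $D_l^{21}H_l^{-1}D_l^{12}$. Then $C+D\in\cM$ if and only if $E+\cP D=\Psi(D)$, and
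\[
\|\Psi(D)\|\le\frac{t^2}{\omega+h},\qquad\frac bs\le\frac th .
\]
\end{lemma}

\begin{proof}
The bound on $H_l$ is Weyl's inequality. The matrix $C_l+D_l$ has rank at most $r_l$ exactly when the Schur complement of $H_l$ vanishes, which gives the equivalence. Next,
\[
b^2\le t^2-a^2=2\omega s-s^2-h^2 .
\]
Since $s^2+h^2\ge2sh$, we get
\[
\|\Psi(D)\|\le\frac1s\sum_l\|D_l^{21}\|\,\|D_l^{12}\|\le\frac{b^2}{2s}\le\omega-h=\frac{t^2}{\omega+h}.
\]
Since $2\omega/s-h^2/s^2\le\omega^2/h^2$, we also get $b^2/s^2\le\omega^2/h^2-1=t^2/h^2$.
\end{proof}

Moving away from $C$ can shrink the retained singular values, and it can rotate the normal space. The two effects are caused by different blocks of the displacement. Estimating them together is what leads to the sharp constant.

\begin{lemma}\label{lem:normal}
Let $M\in\cM$ and let $Z$ be normal at $M$. If $\|M-C\|\le\rho$ and $\|\cB^*Z\|\le\rho$, then $\|Z\|<\min\{\omega,\sigma_{r_l}(M_l)\}$ for every $l$.
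\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:schur} for $D=M-C$, and put $q=\gamma^2$ and $\ell=b/s$. Then $a^2+b^2\le\rho^2$ and
\[
\ell^2\le\frac{\rho^2}{\omega^2-\rho^2}=\frac{9q}{36+15q+4q^2}\le\frac q4 .
\]
Let $L_l=D_l^{21}H_l^{-1}$ and $K_l=H_l^{-1}D_l^{12}$, so that $\|L_l\|_2^2+\|K_l\|_2^2\le\ell^2$. The rank condition on $M$ and the normality of $Z$ give
\[
M_l=\begin{bmatrix}I\\L_l\end{bmatrix}H_l\begin{bmatrix}I&K_l\end{bmatrix},\qquad
Z_l=\begin{bmatrix}-L_l^*\\I\end{bmatrix}Z_l^{22}\begin{bmatrix}-K_l^*&I\end{bmatrix}.
\]
With $Y=\cP Z$, it follows that $\|Z-Y\|^2\le(\ell^2+\ell^4/4)\|Y\|^2$. Therefore
\[
s\|Z-Y\|\le b\sqrt{1+q/16}\,\|Y\|,\qquad\|Z\|\le(1+\ell^2/2)\|Y\|\le(1+q/8)\|Y\| .
\]
We have $\|\cB^*Z\|\ge\gamma\|Y\|-\|Z-Y\|$ and $\gamma\omega=(2+2q/3)\rho$. By the Cauchy--Schwarz inequality,
\begin{align*}
s\rho\ge s\|\cB^*Z\|&\ge\big(\gamma\omega-\gamma a-b\sqrt{1+q/16}\big)\|Y\|\ge\big(\gamma\omega-\rho\sqrt{1+17q/16}\big)\|Y\|\\
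&\ge\rho\Big(2+\frac{2q}3-1-\frac{17q}{32}\Big)\|Y\|=\rho\Big(1+\frac{13q}{96}\Big)\|Y\| .
\end{align*}
Thus $\|Z\|\le s(96+12q)/(96+13q)<s$. Finally, $s\le\omega$ and $s\le\sigma_{\min}(H_l)\le\sigma_{r_l}(M_l)$, because $H_l$ is a submatrix of $M_l$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\gamma\omega>0$, and let $\xi_1,\epsilon,\rho$ be as in \eqref{eq:eps}.
\begin{enumerate}
\item[(i)] We have $\min\{\xi^2,\rho^2\}=\min\{\phi_*,\rho^2\}$. If $\phi_*\le\rho^2$, then
\begin{equation}\label{eq:main}
\eta^2=\eta_0^2+\max_{Z\in\cE}\phi(Z).
\end{equation}
In this case the optimal perturbation is unique, and it attains all the rank bounds. It equals $\delta F^0-\cB^*(A-M)$, where $A=C+\cJ Z$ for any maximizer $Z$, and $M_l$ is the best rank-$r_l$ approximation of $A_l$.
\item[(ii)] If $\epsilon\le3/8$, then $\phi_*\le\rho^2$, so the conclusions of (i) hold. Moreover,
\[
(1-\epsilon)\xi_1\le\xi\le(1+\epsilon)\xi_1 .
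\]
\item[(iii)] For every value of $\epsilon$ in $(3/8,1/2)$ there is a problem with $\eta<\infty$ for which \eqref{eq:main} fails.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\phi_*>\rho^2$, then $\xi>\rho$ by Lemma~\ref{lem:dual}. So assume $\phi_*\le\rho^2$. Let $Z$ be a maximizer and $A=C+\cJ Z$. The main task is to show that $A$ has only one nearest point in $\cM$.

\emph{Step 1: optimality of $Z$.} Locally, the minimum in \eqref{eq:min} can be taken over a compact set. By Danskin's theorem, the superdifferential of $\phi$ at $Z$ is the convex hull of the vectors $2\cJ(A-M-Z)$, with $M$ a nearest point to $A$ in $\cM$. Hence some convex combination $\bar M=\sum_i\pi_iM^{(i)}$ of nearest points satisfies $\cJ(A-\bar M)=\cJ Z$. We replace $Z$ by $A-\bar M$, which changes neither $A$ nor $\phi(Z)$. Put
\[
\Delta=-\cB^*Z,\qquad x=\|\Delta\|,\qquad\nu=\sum_i\pi_i\|M^{(i)}-\bar M\|^2 .
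\]
Then $\bar M=A-Z=C+\cB\Delta$ and $\dist(A,\cM)^2=\|Z\|^2+\nu$. Consequently
\begin{equation}\label{eq:var}
x^2+\nu=\phi_*\le\rho^2 .
\end{equation}
Since $\sum_i\pi_i\|M^{(i)}-C\|^2=\|\cB\Delta\|^2+\nu\le\rho^2$, some $M^{(i)}$ is within $\rho\le3\omega/8$ of $C$. For this index,
\[
\beta_l:=\sigma_{r_l}(A_l)=\sigma_{r_l}(M_l^{(i)})\ge5\omega/8\qquad\text{for all }l.
\]

\emph{Step 2: rounding $\bar M$.} Fix $l$. Let $U,V$ contain the singular vectors of $A_l$ for the singular value $\beta_l$, and let $A_l^>$ be the part of $A_l$ belonging to larger singular values. The best rank-$r_l$ approximations of $A_l$ are the matrices $A_l^>+\beta_lUPV^*$, where $P$ is an orthogonal projector of rank $\mu=r_l-\rank A_l^>$. Thus $\bar M_l=A_l^>+\beta_lU\Theta V^*$ with $0\preceq\Theta\preceq I$ and $\tr\Theta=\mu$. The contribution of this component to $\nu$ is $\nu_l=\beta_l^2(\mu-\|\Theta\|^2)$.

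Take for $P$ the projector onto $\mu$ leading eigenvectors of $\Theta$, and call the resulting matrix $M_l$. It can be chosen in $\cE_l$. Indeed, in the Hermitian and symmetric cases $V=US$ for a diagonal sign matrix $S$, and the admissible projectors are those that commute with $S$. Then $\Theta$ commutes with $S$, and we use common eigenvectors.

Let $d_l=\|M_l-\bar M_l\|=\beta_l\|P-\Theta\|$. As $P$ is a nearest projector of rank $\mu$ to $\Theta$, we have $d_l^2\le\nu_l$. The matrices $P(I-\Theta)$ and $(I-P)\Theta$ are positive semidefinite, have orthogonal ranges, and have the same trace $\kappa=\mu-\tr(P\Theta)$. Their difference is $P-\Theta$, so $\|P-\Theta\|\le\sqrt2\kappa$. Hence
\[
d_l^2+\nu_l=2\beta_l^2\kappa\ge\sqrt2\,\beta_ld_l\ge\tfrac78\omega d_l .
\]
Summing over $l$, we have found a nearest point $M$ to $A$ such that $d=\|M-\bar M\|$ satisfies
\begin{equation}\label{eq:round}
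d^2\le\nu,\qquad\tfrac78\omega d-d^2\le\nu .
\end{equation}

\emph{Step 3: there is only one nearest point.} By \eqref{eq:var} and \eqref{eq:round}, $d\le3\omega/8$, and so $\nu\ge\omega d/2$. Then \eqref{eq:var} gives $x^2+\omega d/2\le9\omega^2/64$, whence
\[
x+d\le x-\frac{2x^2}\omega+\frac{9\omega}{32}\le\frac{13\omega}{32}<\frac{7\omega}{16}.
\]
Using \eqref{eq:round} once more,
\[
(x+d)^2=x^2+2(x+d)d-d^2\le x^2+\tfrac78\omega d-d^2\le x^2+\nu\le\rho^2 .
\]
The tuple $Z'=A-M=Z+\bar M-M$ is normal at $M$. Both $\|M-C\|$ and $\|\cB^*Z'\|$ are at most $x+d\le\rho$. By Lemma~\ref{lem:normal},
\[
\sigma_{r_l+1}(A_l)=\|Z_l'\|_2<\sigma_{r_l}(M_l)=\sigma_{r_l}(A_l)\qquad\text{for all }l .
\]
So $M$ is the only nearest point, $\bar M=M$ and $\nu=0$. Thus $\Delta=-\cB^*(A-M)$ is feasible, $\rank M_l=r_l$, and $\xi^2\le\|\Delta\|^2=\phi_*\le\xi^2$. This proves \eqref{eq:main}.

If $\Delta'$ is also optimal, apply \eqref{eq:id} to $\Delta'$ and $Z$, so that $W=\Delta'-\Delta$. The equality $\|\Delta'\|^2=\phi(Z)$ forces $\|W\|=\|\cB W\|$, and forces $C+\cB\Delta'$ to be a nearest point to $A$. The second fact gives $\cB W=0$, and then $W=0$.

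\medskip
(ii) We use a fixed point argument of Kantorovich type. Put $q=\gamma^2$ and $\tau_0=\rho/(\gamma\omega)=3/(6+2q)$. On the closed ball of radius $\rho$ in the range of $(\cP\cB)^\dagger$, consider the continuous map
\[
\Phi(\Delta)=(\cP\cB)^\dagger\big(\Psi(\cB\Delta)-E\big).
\]
Let $\Delta$ be in this ball, with $\|\Delta\|=\tau\gamma\omega$. Then $\|\cP\cB\Delta\|\ge\gamma\|\Delta\|$. So in Lemma~\ref{lem:schur}, for $D=\cB\Delta$, we have $t^2\le(1-q)\|\Delta\|^2\le q\omega^2/4$ and $h\ge(1-q/4)\omega$. It follows that
\begin{equation}\label{eq:fix}
\frac{\|\Phi(\Delta)\|}{\gamma\omega}\le\epsilon+\frac{(1-q)\tau^2}{2-q/4}.
\end{equation}
Since $\tau\le\tau_0\le\frac12-\frac q8\le\frac14(2-\frac q4)$, the right side is at most $\frac38+\frac14(1-q)\tau_0=\tau_0$. By Brouwer's theorem, $\Phi$ has a fixed point $\Delta$. It satisfies $E+\cP\cB\Delta=\Psi(\cB\Delta)$, so it is feasible. Hence $\phi_*\le\xi^2\le\rho^2$.

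At the fixed point, \eqref{eq:fix} gives $\tau\le\epsilon+\tau^2/2$. As $\tau\le1/2$, we get first $\tau\le4\epsilon/3$ and then $\tau\le\epsilon+\epsilon^2$. This is the upper bound on $\xi$.

For the lower bound we may assume $\xi\le\xi_1$. An optimal $\Delta$ then has $\|\cB\Delta\|\le\xi_1<\omega$. Lemma~\ref{lem:schur} gives $E=\Psi(\cB\Delta)-\cP\cB\Delta$ and $\|\Psi(\cB\Delta)\|\le\xi_1^2/\omega$. Applying $(\cP\cB)^\dagger$ yields $\xi_1\le\epsilon\xi_1+\xi$.

\medskip
(iii) Fix $\epsilon\in(3/8,1/2)$ and $\gamma\in(0,1)$. Take $F(\lambda)=F_1-\lambda I_2$ and the approximate eigenvalue $0$, without eigenvector. Allow only the perturbations $\delta F_1=tB$, $t\in\mathbb R$, where
\[
F_1=\begin{bmatrix}1&0\\0&\epsilon\gamma^2\end{bmatrix},\qquad B=\begin{bmatrix}0&b\\-b&-\gamma\end{bmatrix},\qquad2b^2=1-\gamma^2 .
\]
Here $\|B\|=1$. With $\cE=\mathbb R^{2\times2}$ we have $C=F_1$, $\omega=1$ and $\xi_1=\epsilon\gamma$, so $\gamma$ and $\epsilon$ have their previous meaning. The number $\xi$ is the smaller root of
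\[
g(t)=\det(F_1+tB)=\epsilon\gamma^2-\gamma t+b^2t^2 .
\]
As $\gamma\to0$, we have $\xi/\gamma\to1-\sqrt{1-2\epsilon}>1/2$.

A $2\times2$ matrix with singular value decomposition $s_1u_1v_1^T+s_2u_2v_2^T$ is the convex combination of the matrices $(s_1+s_2)u_iv_i^T$ with weights $s_i/(s_1+s_2)$. The sum in Lemma~\ref{lem:dual}(a) then equals $2s_1s_2$. Therefore $\phi_*\le t^2+2g(t)$ for $0\le t\le\xi$. At $t=\xi$ the right side equals $\xi^2$, and its derivative is $2(2-\gamma^2)\xi-2\gamma$, which is positive for small $\gamma$. A slightly smaller $t$ gives $\phi_*<\xi^2$.
\end{proof}

\begin{remark}
The value and a supergradient of $\phi$ cost $m$ singular value decompositions and two applications of $\cJ$. When $\phi_*\le\rho^2$, Step 3 gives a maximizer in the ball $\|Z\|\le\omega$, on which $|\phi|\le\omega^2$. The ellipsoid method therefore finds $\eta^2$ to within $\theta\omega^2$ with a number of evaluations polynomial in $m$, $n$ and $\log(1/\theta)$. For arbitrary data, every $Z$ gives the lower bound $\eta^2\ge\eta_0^2+\phi(Z)$.
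\end{remark}

\subsection{Backward errors when only the eigenvalues are known}\label{sec:eig}

In this subsection $n\ge2$, the perturbations are unstructured, and $\eta$ is the backward error of $\hat\lambda_1,\dots,\hat\lambda_p$ that is bounded in \eqref{eq:GRbounds}. Let $\hat u_i,\hat v_i$ be unit singular vectors with $F(\hat\lambda_i)\hat v_i=\hat\sigma_i\hat u_i$, and let $\hat\sigma=(\hat\sigma_1,\dots,\hat\sigma_p)^T$.

\begin{corollary}\label{cor:eig}
Suppose that the $p\times p$ Gram matrix with entries
\[
\Gamma_{il}=(GG^*)_{il}\,(\hat u_i^*\hat u_l)\,(\hat v_l^*\hat v_i)
\]
is invertible and that all $\sigma_{n-1}(F(\hat\lambda_i))$ are positive. Put
\[
\eta_1=\sqrt{\hat\sigma^T\Gamma^{-1}\hat\sigma},\qquad
\epsilon=\frac{\|G\|_2^2\,\eta_1}{\sqrt{\lambda_{\min}(\Gamma)}\,\min_i\sigma_{n-1}(F(\hat\lambda_i))},\qquad
J=I_p-\frac{GG^*}{\|G\|_2^2}.
\]
If $\epsilon\le3/8$, then the optimal perturbation is unique, $(1-\epsilon)\eta_1\le\eta\le(1+\epsilon)\eta_1$, and
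\[
\eta^2=\frac1{\|G\|_2^2}\ \max_{Z_1,\dots,Z_p\in\C^{n\times n}}\Big\{\sum_i\sigma_n\Big(F(\hat\lambda_i)+\sum_lJ_{il}Z_l\Big)^2-\sum_{i,l}J_{il}\tr(Z_i^*Z_l)\Big\}.
\]
\end{corollary}

\begin{proof}
In Definition~\ref{def:eta} take no eigenpairs, $m=p$, $r_i=n-1$ and $c=G/\|G\|_2$, with $\cE_i=\C^{n\times n}$. Then $\eta_0=0$, $C_i=F(\hat\lambda_i)/\|G\|_2$ and $(\cB\cB^*Z)_i=\sum_l(cc^*)_{il}Z_l$. The space $\cN$ consists of the tuples $(z_i\hat u_i\hat v_i^*)_i$ with $z\in\C^p$. In these coordinates $\cP\cB\cB^*\cP$ is $\Gamma/\|G\|_2^2$, and $E$ is $\hat\sigma/\|G\|_2$. So $\xi_1=\eta_1$, and $\epsilon$ agrees with \eqref{eq:eps}. Now apply Theorem~\ref{thm:main} and replace $Z$ by $Z/\|G\|_2$ in \eqref{eq:phi}.
\end{proof}

\begin{remark}
Let $X$ be as in \eqref{eq:GRbounds}. Then $\Gamma$ is the entrywise product of $(X^*X)^T$ and a positive semidefinite matrix with unit diagonal. By the Schur product theorem, $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(X^*X)$. If $X$ has full column rank, it follows that $\Gamma$ is invertible and that $\eta_1$ never exceeds the upper bound in \eqref{eq:GRbounds}.

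At distinct simple eigenvalues of a regular matrix polynomial, $X$ has full column rank, since its columns contain eigenvectors of the companion pencil. Also $\sigma_{n-1}$ is positive there. So $\epsilon\to0$ as the $\hat\lambda_i$ approach any such set of eigenvalues, and the ratio of our two bounds tends to one.
\end{remark}

For a fixed number of eigenvalues, no hypothesis is needed to determine $\eta$ in polynomial time. We use a theorem of Grigoriev and Pasechnik \cite{GP}: if $\mathcal Q:\mathbb R^N\to\mathbb R^s$ has components of degree at most two and $P$ is a real polynomial of degree $d$, then $(dN)^{O(s)}$ arithmetic operations and comparisons suffice to decide whether $P\circ\mathcal Q$ has a real zero. The resulting procedure is of theoretical interest only.

\begin{theorem}\label{thm:fixedp}
Given $GG^*$, the matrices $F(\hat\lambda_i)$ and $t\ge0$, one can decide whether $\eta^2\le t$ with $(np)^{O(p^2)}$ arithmetic operations and comparisons.
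\end{theorem}

\begin{proof}
For unknown vectors $v_1,\dots,v_p$ form $X$, $R=FX$ and $K=X^*X$. We claim that $\eta^2\le t$ if and only if there are $v_i$, $T\in\C^{p\times p}$ and $y\in\mathbb R$ such that
\[
v_i^*v_i=1,\qquad\tr\big((I-TK)^*R^*R(I-TK)\big)=0,\qquad\tr(TKT^*R^*R)+y^2=t .
\]
Given a solution, $\delta F=-RTX^*$ satisfies $(F+\delta F)X=R(I-TK)=0$ and $\|\delta F\|^2\le t$. Conversely, take unit eigenvectors of an optimal $F+\delta F$ and $T=K^\dagger$. Then $RTK=R$ and $RTX^*=RX^\dagger$, which has norm at most $\eta$ by \eqref{eq:GR}.

The real and imaginary parts of $v_i^*v_i$, $y$ and the entries of $K$, $R^*R$, $T$ form a map $\mathcal Q$ with $O(p^2)$ components of degree at most two, in $2np+2p^2+1$ real variables. Summing the squares of the equations gives a single equation $P\circ\mathcal Q=0$ with $\deg P\le10$. The quoted theorem applies.
\end{proof}

\section{Structured coefficients}\label{sec:structured}

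\subsection{Symmetric coefficients}

Uniqueness of the optimal perturbation implies that the usual symmetries can be imposed at no cost.

\begin{corollary}
Assume the hypotheses of Corollary~\ref{cor:eig}, with $\epsilon\le3/8$. If all $F_j$ are symmetric, so are the optimal $\delta F_j$. If complex conjugation permutes the rows of $G$ and all $F_j$ are real, or all are Hermitian, so are the optimal $\delta F_j$. In these cases the structured and unstructured backward errors of the eigenvalues are equal.
\end{corollary}

\begin{proof}
In the three cases, apply to every $\delta F_j$ the transpose, the conjugate, or the conjugate transpose. This preserves the norm and the set of perturbations that make all $F(\hat\lambda_i)$ singular. It therefore fixes the unique minimizer.
\end{proof}

\subsection{Low-rank coefficients}

We return to given eigenpairs. Theorem~\ref{thm:main} allows rank bounds together with any linear structure. When the remaining coefficients are unstructured, its hypothesis can be checked directly from \eqref{eq:GR}, and only an $n\times p$ matrix has to be optimized. We write $X_j\in\C^{n\times p}$ for the $j$-th block row of $X$.

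\begin{corollary}\label{cor:lowrank}
Let $\cS=\C^{n\times kn}$ and $m<k$. Suppose that $F_1,\dots,F_m$ have ranks $r_1,\dots,r_m$, and that the perturbed coefficients must keep these ranks. Assume that the matrix $X_0$ formed by the block rows $X_{m+1},\dots,X_k$ has full column rank, and that
\[
\|RX^\dagger\|\le\frac3{11}\,\frac{\min_l\sigma_{r_l}(F_l)}{\|XX_0^\dagger\|_2^2}.
\]
Then the optimal perturbation exists and is unique, and
\[
\eta^2=\max_{Y\in\C^{n\times p}}\Big\{2\langle Y,R\rangle-\|YX^*\|^2+\sum_{l=1}^m\sum_{i>r_l}\sigma_i(F_l-YX_l^*)^2\Big\}.
\]
\end{corollary}

\begin{proof}
Take $c=[I_m,0]$ and $\cE_l=\C^{n\times n}$, and let $X'$ consist of the first $m$ block rows of $X$. The map $D\mapsto[D,-DX'X_0^\dagger]$ takes values in $\cH$ and is a right inverse of $\cB$. Its norm is at most $(1+\|X'X_0^\dagger\|_2^2)^{1/2}=\|XX_0^\dagger\|_2$, so $\gamma\ge1/\|XX_0^\dagger\|_2$.

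The tuple $C$ is within $\eta_0=\|RX^\dagger\|$ of $(F_1,\dots,F_m)\in\cM$. Hence $\|E\|\le\eta_0$ and $\omega\ge\frac8{11}\min_l\sigma_{r_l}(F_l)$. This gives $\epsilon\le\eta_0/(\gamma^2\omega)\le3/8$, and Theorem~\ref{thm:main} applies. Its optimal perturbation attains the rank bounds, so it is also optimal for fixed ranks.

Call the expression in braces $\psi(Y)$. If $\delta F\,X=-R$, then
\[
\|\delta F\|^2=2\langle Y,R\rangle-\|YX^*\|^2+\|(F+\delta F)-(F-YX^*)\|^2 ,
\]
so $\eta^2\ge\psi(Y)$ for all $Y$. Conversely, for $Z\in\cE$ put $Y'=ZX'(X^*X)^{-1}$, and let $Y_0=R(X^*X)^{-1}$. Since $\cB^*Z=[Z,0](I-XX^\dagger)$, we have $(\cJ Z)_l=Y'X_l^*$ and $\langle Z,\cJ Z\rangle=\|Y'X^*\|^2$. Also $\delta F^0=-Y_0X^*$. Thus $\psi(Y_0-Y')=\eta_0^2+\phi(Z)$, which equals $\eta^2$ at a maximizer.
\end{proof}

By Lemma~\ref{lem:dual}(b), $\eta$ is given by a concave maximization whenever there is a multiplier with $\|Z_l\|_2\le\sigma_{r_l}((C+\cB\Delta)_l)$ for all $l$. We now show that relaxing this inequality by a factor $1+1/n$ makes the problem NP-hard. Hardness of weighted rank-one approximation is due to Gillis and Glineur \cite{GG}; we give a separate reduction in order to control the multiplier. It uses the Motzkin--Straus theorem \cite{MS}: a graph with adjacency matrix $A$ and independence number $\alpha$ satisfies $y^T(I+A)y\ge(\sum_ay_a)^2/\alpha$ for all $y\ge0$.

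\begin{theorem}\label{thm:hard}
Consider given eigenpairs and three real coefficients, the first of rank at most one, the second with a prescribed sparsity pattern, and the third unstructured. Computing $\eta^2$ to within $1/(10n^2)$ is NP-hard. This remains true if some optimal $\Delta$ is known to have a multiplier with $\|Z\|_2\le(1+1/n)\,\sigma_1(C+\cB\Delta)$.
\end{theorem}

\begin{proof}
Take a graph on $n$ vertices. After adding isolated vertices we may assume $\alpha\ge n/3$. Let $\Omega$ be the set of diagonal positions and edge positions, and let $W_\Omega$ denote $W$ with all other entries set to zero. Define
\[
F(\lambda)=F_1+e^{-\lambda}F_2+e^{-2\lambda}F_3,\qquad F_1=e_1e_1^T,\quad F_2=0,\quad F_3=F_1-I .
\]
We prescribe the eigenpairs $(2\pi\mathrm ia,e_a)$ for $1\le a\le n$, and require $(\delta F_2)_\Omega=0$.

With $W=F_1+\delta F_1$, the eigenpair conditions read $\delta F_2+\delta F_3=-(W+F_3)$. For fixed $W$ the cheapest solution has $\delta F_3=-\frac12W-\frac12W_\Omega-F_3$, with $\delta F_2=\delta F_3$ outside $\Omega$. Its total cost is
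\[
\|\delta F\|^2=n-2\tr W+\tfrac32\|W\|^2+\tfrac12\|W_\Omega\|^2 .
\]
If $\rank W\le1$, then $W_{ab}^2+W_{ba}^2\ge2|W_{ab}W_{ba}|=2|W_{aa}W_{bb}|$. With $\theta=\sum_a|W_{aa}|$, this gives $\|W\|^2\ge\theta^2$ and, by the Motzkin--Straus theorem, $\|W_\Omega\|^2\ge\theta^2/\alpha$. Hence
\[
\|\delta F\|^2\ge n-2\theta+\frac{3\alpha+1}{2\alpha}\theta^2\ge n-\theta_*,\qquad\theta_*=\frac{2\alpha}{3\alpha+1}.
\]
Equality holds for $W=\theta_*uu^T$, where $u$ is the normalized indicator vector of a maximum independent set. So $\eta^2=n-\theta_*$. The values for different $\alpha\le n$ are more than $2/(9n^2)$ apart, so the stated accuracy determines $\alpha$.

It remains to find the multiplier. On $\cH$ we have $\Delta_1+\Delta_2+\Delta_3=0$, and thus $\|\Delta\|^2\ge\frac32\|\Delta_1\|^2$. We may therefore take $\cB\Delta=\sqrt{3/2}\,\Delta_1$. For the optimal $\delta F=\delta F^0+\Delta$ above, put
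\[
Z=\sqrt{2/3}\,\big(I-\tfrac32W-\tfrac12W_\Omega\big).
\]
For every $\Delta'\in\cH$,
\[
\langle\Delta,\Delta'\rangle=\langle\delta F,\Delta'\rangle=\langle\delta F_1-\delta F_3,\Delta_1'\rangle=-\langle Z,\cB\Delta'\rangle,
\]
so $\Delta=-\cB^*Z$. The matrix $\sqrt{3/2}\,Z$ is block diagonal. It equals $\frac32\theta_*(I-uu^T)$ on the independent set and the identity on its complement. Hence $Z$ is normal at $C+\cB\Delta=\sqrt{3/2}\,\theta_*uu^T$, and
\[
\frac{\|Z\|_2}{\sigma_1(C+\cB\Delta)}\le\frac2{3\theta_*}=1+\frac1{3\alpha}\le1+\frac1n.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

Both examples are $2\times2$ pencils $F_1+\lambda F_2$ with approximate eigenvalues $\pm h$, where $0<h<1$, and are evaluated by hand. The singular values of $G$ are $\sqrt2$ and $\sqrt2h$.

\subsection{A diagonal pencil}

Let $F(\lambda)=\diag(h^{5/2}+h^2\lambda,\,1)$ with $h$ small. Then $\hat u_i=\hat v_i=e_1$, $\Gamma=GG^*$ and $\hat\sigma=G\,(h^{5/2},h^2)^T$. So $\eta_1=h^2\sqrt{1+h}$ and $\epsilon=h\sqrt{2+2h}$, and Corollary~\ref{cor:eig} gives $\eta=h^2(1+O(h))$. The bounds in \eqref{eq:GRbounds} are asymptotic to $h^{5/2}$ and $h^{3/2}$. Each misses $\eta$ by a factor of about $h^{-1/2}$.

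\subsection{A pencil with orthogonal left singular vectors}

One might hope to estimate $\eta$ by inserting the right singular vectors in \eqref{eq:GR}. For $0<s\le1/8$, let
\[
F(\lambda)=\frac1{\sqrt2}\begin{bmatrix}s&-\lambda/h\\s\lambda/h&1\end{bmatrix}.
\]
The matrices $F(\pm h)$ have singular values $1$ and $s$, with $\hat v_1=\hat v_2=e_1$ and $\hat u_1\perp\hat u_2$. Thus $\Gamma=(1+h^2)I$, $\eta_1=s\sqrt{2/(1+h^2)}$ and $\epsilon\le2\sqrt2\,s<3/8$. In particular $\eta\le2s$ for every $h$. On the other hand, $\|RX^\dagger\|=s\sqrt{(1+h^{-2})/2}$, which is unbounded as $h\to0$. The left singular vectors in $\Gamma$ are therefore needed even for the order of magnitude.

\section*{Conclusions}

We extended the formula of \cite{GR} from linear constraints to rank constraints. This covers both eigenvalues without eigenvectors and coefficients of low rank. The extended formula is a lower bound for all data, and is exact when $\epsilon\le3/8$.

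The constant is optimal for the general theorem. The example that shows this is structured, and we do not know the best constant in the unstructured Corollary~\ref{cor:eig}. We have not treated manifolds other than those defined by linear and rank conditions, and we have not studied large-scale implementations.

\end{document}
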